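\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\snr}{\mathit{snr}}
\newcommand{\wS}{\omega_{\mathcal S}}
\newcommand{\wC}{\omega_{\mathcal C}}

\begin{document}

\title{A Short Proof of the Capacity Optimality of AMP with Matched Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Liang, Ma and Ping showed that approximate message passing (AMP) attains the constrained capacity of a coded large random matrix system (LRMS) under three conditions: the un-coded state evolution has a single fixed point, the coded state evolution is correct and converges to zero error, and the decoder satisfies a matching condition. Their proof rests on the replica formula for the capacity. We prove the theorem without that formula, under the same conditions and for every signal distribution with a finite second moment. The capacity is bounded from above by differentiating the mutual information of a system with a Poisson number of measurements. It is bounded from below by the matched code itself, which lies close to an un-coded input after a random permutation. Apart from textbook facts, only the I-MMSE identity is used. As in the original theorem, the existence of matched codes is assumed.
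\end{abstract}

\section{Introduction}
A large random matrix system (LRMS) maps a length-$N$ signal $\bm x$ to the observation
\begin{equation}\label{eq:model}
\bm y=\bm A\bm x+\bm n,
\end{equation}
where the $M\times N$ matrix $\bm A$ has independent and identically distributed (IID) Gaussian entries and $\bm n$ is white Gaussian noise. The symbols of $\bm x$ follow a prescribed distribution $P_X$, which need not be Gaussian.

Approximate message passing (AMP) \cite{DMM} estimates $\bm x$ by alternating between a linear detector (LD) and a non-linear detector (NLD). Its mean square error (MSE) is tracked by a scalar recursion called state evolution (SE) \cite{BayMon}. Liu, Liang, Ma and Ping \cite{LLMP,LLMPfull} studied AMP with a decoder as the NLD. Suppose that the un-coded SE has one fixed point, that the coded SE is correct and reaches zero error, and that the transfer function of the decoder approaches a certain target curve. Their main result \cite[Theorem 5]{LLMP} is that the code rate then approaches the constrained capacity.

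The rate of such a code is the area under the target curve, by the I-MMSE identity between mutual information and minimum MSE (MMSE) \cite{GSV,BN}. The difficulty is to show that the capacity equals the same area. In \cite{LLMP} this is read off from the replica formula, predicted by Tanaka \cite{Tanaka} for binary signals and proved in \cite{RP,BMDK}. The simplest proof of that formula known to us is the adaptive interpolation of Barbier and Macris \cite{BM}. It still requires concentration theorems for the free energy and for the overlap of posterior samples.

Our argument draws on three groups of earlier ideas: (i) interpolation between an LRMS and parallel scalar channels \cite{KM,BMDK}, and interpolation with a Poisson number of constraints, as used for sparse graphs \cite{FL,Mon}; (ii) the comparison between the information in one new measurement and the current MMSE \cite{RP}; and (iii) the relation between pairwise independence and empirical distributions \cite{Szn,HM}, together with the Wasserstein continuity of mutual information \cite{WV,PW}. We combine them as follows, for any $P_X$ with a finite second moment.
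\begin{itemize}
\item We prove the replica upper bound on the capacity at every block length, with an explicit $O(N^{-1/2})$ error. The bound is known asymptotically \cite{KM,BMDK}. Here it follows from the Gaussian maximum-entropy inequality and one derivative.
\item We show that a matched code whose symbols follow $P_X$ carries asymptotically no more information through \eqref{eq:model} than an IID input. If AMP decodes this code, its area is therefore a lower bound on the capacity. This replaces the harder half of the replica formula.
\end{itemize}
The two bounds give the theorem of \cite{LLMP} under its own hypotheses, whose limiting form is spelled out in Section~\ref{sec:coded}. We do not construct matched codes, and we do not reprove the replica formula when no such code is given. The theorem asserts neither.

\section{Preliminaries}
Logarithms are natural, and $\bm z$ denotes $\mathcal{CN}(\bm 0,\bm I)$ noise independent of everything else. All signals have finite second moments. We write $\mmse(\bm u|D)=\E\|\bm u-\E[\bm u|D]\|^2$.

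\subsection{Area Property for Gaussian Channels}
We quote the following identity in its complex form.

\begin{theorem}[I-MMSE \cite{GSV}]
If $\bm u\in\mathbb C^k$ and $\E\|\bm u\|^2<\infty$, then
\[
\frac{d}{d\rho}I(\bm u;\sqrt\rho\,\bm u+\bm z)=\mmse(\bm u|\sqrt\rho\,\bm u+\bm z).
\]
\end{theorem}

The right side is non-increasing in $\rho$. A monotone derivative has no jumps, so it is also continuous. Integrating, and averaging over any side information $D$, we get
\begin{equation}\label{eq:immse}
I(\bm u;\sqrt\rho\,\bm u+\bm z|D)=\int_0^\rho\mmse(\bm u|\sqrt t\,\bm u+\bm z,D)\,dt.
\end{equation}
For a scalar $X\sim P_X$, put $\wS(\rho)=\mmse(X|\sqrt\rho X+z)$. Then
\[
C_{\rm SISO}(\rho):=I(X;\sqrt\rho X+z)=\int_0^\rho\wS(t)\,dt.
\]
For $\bm c$ uniform on a finite codebook $\mathcal C\subset\mathbb C^N$, put $\wC(\rho)=\frac1N\mmse(\bm c|\sqrt\rho\,\bm c+\bm z)$. Since $I(\bm c;\sqrt\rho\,\bm c+\bm z)\to\log|\mathcal C|$ as $\rho\to\infty$, the rate is an area \cite{BN}:
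\begin{equation}\label{eq:rate}
R_{\mathcal C}:=\frac{\log|\mathcal C|}{N}=\int_0^\infty\wC(\rho)\,d\rho.
\end{equation}

We also use the maximum-entropy bound. If $\bm u\in\mathbb C^k$, $\hat{\bm u}$ is a function of $D$, and $\Delta=\E\|\bm u-\hat{\bm u}\|^2$, then for $\tau>0$
\begin{equation}\label{eq:gauss}
I(\bm u;\bm u+\sqrt\tau\bm z|D)\le k\log\Big(1+\frac{\Delta}{k\tau}\Big)\le\frac\Delta\tau .
\end{equation}
Indeed, $h(\bm u+\sqrt\tau\bm z|D)\le h(\bm u-\hat{\bm u}+\sqrt\tau\bm z)$, and the latter is at most $k\log(\pi e(\tau+\Delta/k))$.

\subsection{Constrained Capacity of an LRMS}
In \eqref{eq:model}, let $A_{ij}\sim\mathcal{CN}(0,1/M)$ and $\bm n\sim\mathcal{CN}(\bm 0,\sigma^2\bm I)$. The load $\beta=N/M$ and $\snr=\sigma^{-2}$ are fixed, and only the receiver knows $\bm A$. For an input $\bm u$ independent of $(\bm A,\bm n)$, define
\[
J(\bm u)=I(\bm u;\bm A\bm u+\bm n|\bm A)=h(\bm A\bm u+\bm n|\bm A)-h(\bm n).
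\]
From now on $\bm x$ has IID entries with law $P_X$, and $P=\E|X|^2<\infty$. The constrained capacity $C$ is the limit of
\[
C_N=J(\bm x)/N
\]
as $N\to\infty$. We do not assume that this limit exists.

\subsection{AMP and Its Transfer Functions}
Starting from $\bm s^0=\bm 0$, AMP computes
\begin{align*}
\text{LD:}\quad&\bm r^\ell=\bm s^\ell+\bm A^H(\bm y-\bm A\bm s^\ell)+\bm r^\ell_{\rm Onsager},\\
\text{NLD:}\quad&\bm s^{\ell+1}=\eta(\bm r^\ell),
\end{align*}
where $\eta$ is a posterior mean and $\bm r^\ell_{\rm Onsager}$ is the correction term of \cite{DMM}. All we need is that $\bm s^\ell$ is a function of $(\bm y,\bm A)$. In the un-coded case, SE describes the per-symbol MSE $v$ of $\bm s^\ell$ by alternating
\[
\rho=\phi(v):=(\beta v+\sigma^2)^{-1}\quad\text{and}\quad v=\wS(\rho).
\]
Note that $\phi^{-1}(\rho)=(1/\rho-\sigma^2)/\beta$.

\begin{assumption}\label{as:fp}
The equation $\wS(\rho)=\phi^{-1}(\rho)$ has a unique solution $\rho^*>0$.
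\end{assumption}

The target curve of \cite{LLMP} and its area are
\[
\omega^*=\min\{\wS,\phi^{-1}\},\qquad
\mathcal A=\int_0^{\snr}\omega^*(\rho)\,d\rho .
\]
The function $\wS$ is continuous and lies in $[0,P]$, while $\phi^{-1}$ falls from $+\infty$ to $0$ on $(0,\snr]$. Under Assumption~\ref{as:fp}, therefore, $\omega^*=\wS$ on $[0,\rho^*]$ and $\omega^*=\phi^{-1}$ on $[\rho^*,\snr]$. Integrating the two pieces gives
\begin{equation}\label{eq:area}
\mathcal A=C_{\rm SISO}(\rho^*)+\kappa(\rho^*)/\beta,
\end{equation}
where
\[
\kappa(\rho):=\log(\snr/\rho)+\rho/\snr-1.
\]

\section{Capacity Optimality of AMP}

\subsection{Coded LRMS and the Matching Condition}\label{sec:coded}
Now the input is a uniform codeword $\bm c\in\mathcal C$, so that $\bm y=\bm A\bm c+\bm n$, and $\eta$ is the \emph{a posteriori} probability decoder. We consider a sequence of codes with $N\to\infty$, and all limits are taken along this sequence. Iterated limits (length, then iterations, then code design) reduce to this form by a diagonal argument.

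In the model of \cite{LLMP}, every transmitted symbol has law $P_X$. A finite codebook can only approximate a continuous law, so we require less. The codes have \emph{signaling} $P_X$ if a uniformly chosen entry $\bar c$ of $\bm c$ can be coupled with $X\sim P_X$ so that
\begin{equation}\label{eq:signal}
\E|\bar c-X|^2\to0.
\end{equation}
The \emph{matching condition} is
\begin{equation}\label{eq:match}
\wC(\rho)\to\omega^*(\rho)\quad\text{for all }\rho\in[0,\snr].
\end{equation}

The second assumption of \cite{LLMP} is that SE remains correct for coded inputs, with $\wC$ in place of $\wS$. Under that assumption, convergence of AMP to $v=0$ says two things. First, the output $\bm s$ of AMP, after a number of iterations that may depend on $N$, satisfies
\begin{subequations}\label{eq:zero}
\begin{equation}\label{eq:mse}
\tfrac1N\E\|\bm s-\bm c\|^2\to0.
\end{equation}
Second, $v=0$ is a fixed point. Hence the decoder curve vanishes at $\phi(0)=\snr$ and, being monotone, on all of $[\snr,\infty)$. This is what allows \cite{LLMP} to stop the integral in \eqref{eq:rate} at $\snr$. At finite length the curve does not vanish exactly, so we require only the limiting form
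\begin{equation}\label{eq:tail}
\int_{\snr}^\infty\wC(\rho)\,d\rho\to0.
\end{equation}
\end{subequations}
We take \eqref{eq:zero} as the meaning of ``AMP converges to $v=0$.'' The correctness of SE has no other role below.

For codes over a fixed finite constellation, \eqref{eq:tail} already follows from \eqref{eq:match}. Let $d_{\min}$ and $d_{\max}$ be the extreme distances between constellation points. Symbol-wise nearest-point detection gives $\wC(\rho)\le d_{\max}^2e^{-\rho d_{\min}^2/4}$. Also $\wC(\rho)\le\wC(\snr)\to0$ for $\rho\ge\snr$, so dominated convergence applies.

\subsection{Area Bounds and Capacity Optimality}
The first bound involves no code and does not need Assumption~\ref{as:fp}.

\begin{proposition}\label{pr:upper}
Let $P<\infty$. For every $N$ and every $\rho>0$,
\[
C_N\le C_{\rm SISO}(\rho)+\frac{\kappa(\rho)}{\beta}+\frac{\log(1+\beta\,\snr\,P)}{\sqrt{\beta N}}.
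\]
\end{proposition}
\begin{IEEEproof}
Given in Appendix~\ref{ap:upper}.
\end{IEEEproof}

The second bound compares a code with the IID input.

\begin{proposition}\label{pr:iid}
Let $P<\infty$ and let the codes have signaling $P_X$. If $\int_0^{\rho_0}\wC(\rho)\,d\rho\to C_{\rm SISO}(\rho_0)$ for some $\rho_0>0$, then
\[
J(\bm c)/N\le C_N+o(1).
\]
\end{proposition}
\begin{IEEEproof}
Given in Appendix~\ref{ap:iid}.
\end{IEEEproof}

Together they yield the theorem of \cite{LLMP}.

\begin{theorem}[Capacity Optimality]\label{th:main}
Let $P<\infty$ and let Assumption~\ref{as:fp} hold. Consider codes with signaling $P_X$ for which AMP converges to $v=0$, in the sense of \eqref{eq:zero}. If $\wC\to\omega^*$ on $[0,\snr]$, then $C=\lim C_N$ exists along the sequence of codes, and
\[
R_{\mathcal C}\to C=\mathcal A.
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:signal}, the curves $\wC\le\E|\bar c|^2$ are uniformly bounded. So \eqref{eq:match} gives
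\begin{equation}\label{eq:ints}
\int_0^{\snr}\wC\to\mathcal A,\qquad\int_0^{\rho^*}\wC\to C_{\rm SISO}(\rho^*).
\end{equation}
Let $\bm g=\sqrt{\snr}\,\bm c+\bm z$. By \eqref{eq:immse}, the chain rule and \eqref{eq:gauss},
\begin{align*}
N\int_0^{\snr}\wC=I(\bm c;\bm g)
&\le I(\bm c;\bm y,\bm A)+I(\bm c;\bm g|\bm y,\bm A)\\
&\le J(\bm c)+\snr\,\E\|\bm s-\bm c\|^2 .
\end{align*}
The last term is $o(N)$ by \eqref{eq:mse}. Now apply Proposition~\ref{pr:iid} with $\rho_0=\rho^*$, then Proposition~\ref{pr:upper} with $\rho=\rho^*$, and use \eqref{eq:area}:
\[
\mathcal A\le\frac{J(\bm c)}N+o(1)\le C_N+o(1)\le\mathcal A+o(1).
\]
Thus $C_N\to\mathcal A$. Finally, \eqref{eq:rate}, \eqref{eq:tail} and \eqref{eq:ints} give $R_{\mathcal C}\to\mathcal A$.
\end{IEEEproof}

Condition \eqref{eq:tail} enters only in the last sentence. Without it, the proof gives $R_{\mathcal C}-\int_{\snr}^\infty\wC\to C$. Given the other hypotheses, it is therefore also necessary for $R_{\mathcal C}\to C$.

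\subsection{Comparison with the Existing Proofs}
The proof in \cite{LLMP} takes the formula $C=\mathcal A$, in other variables, from \cite{RP,BMDK}. The journal version \cite{LLMPfull} adds a derivation that starts from previously established properties of AMP. The underlying work is substantial. Reeves and Pfister \cite{RP} prove posterior decoupling, approximate Gaussianity of a new measurement, and a fixed-point equation for the MMSE. Barbier \emph{et al.} \cite{BMDK} use interpolation, concentration, SE and spatial coupling. Adaptive interpolation \cite{BM} removes the last two tools but keeps the concentration theory, which is also used in \cite{KM,BMDK} for the upper bound alone.

Two observations make these tools unnecessary here. For the upper bound, the information in a new measurement need not be evaluated, only bounded, and \eqref{eq:gauss} bounds it in terms of the \emph{average} MMSE. Fluctuations of the posterior then play no role. For the lower bound, the hypotheses of the theorem already supply an input that conveys $\mathcal A$ nats per symbol. It remains only to compare that input with an IID one.

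The proof also needs less from the model. The formula is stated for discrete priors in \cite{BMDK,BM} and for priors with a finite fourth moment in \cite{RP}, whereas a finite second moment suffices here. Gaussianity of $\bm A$ is never used: Propositions~\ref{pr:upper} and \ref{pr:iid} and Theorem~\ref{th:main} hold, with the same proofs, for IID entries of mean zero and variance $1/M$.

\section{Conclusion}
For finite-power signaling with a single un-coded fixed point, a matched code on which AMP converges to zero error has a rate that tends to the constrained capacity. We have derived this result of \cite{LLMP} from the I-MMSE identity and elementary entropy inequalities. The existence of such codes, conjectured in \cite{LLMP} for non-Gaussian signaling, is a separate question that this proof does not address.

\appendices
\section{Proof of Proposition \ref{pr:upper}}\label{ap:upper}
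We trade a scalar Gaussian observation of each symbol for a Poisson number of rows of the LRMS.

Extend \eqref{eq:model} to an infinite sequence of measurements $y_j=\bm a_j\bm x+n_j$, with IID rows $\bm a_j$ and IID noise. Let $D_m=(\bm a_j,y_j)_{j\le m}$ and $\bm g_t=\sqrt t\,\bm x+\bm z$, and define
\[
F_m(t)=I(\bm x;D_m,\bm g_t),\quad
v_m(t)=\tfrac1N\mmse(\bm x|D_m,\bm g_t).
\]
Then $F_0(\rho)=NC_{\rm SISO}(\rho)$, $F_M(0)=NC_N$ and $v_m\le P$. By \eqref{eq:immse},
\begin{equation}\label{eq:dt}
F_m(t)=F_m(0)+N\int_0^tv_m(t')\,dt'.
\end{equation}

Let $\hat{\bm x}=\E[\bm x|D_m,\bm g_t]$. The row $\bm a_{m+1}$ is independent of $(\bm x,D_m,\bm g_t)$, so $\E|\bm a_{m+1}(\bm x-\hat{\bm x})|^2=\beta v_m(t)$. The chain rule and \eqref{eq:gauss} give
\begin{align}
F_{m+1}(t)-F_m(t)&=I(\bm x;y_{m+1}|\bm a_{m+1},D_m,\bm g_t)\notag\\
&\le\log\big(1+\beta\,\snr\,v_m(t)\big)\notag\\
&\le\kappa(\rho)+\beta\rho\,v_m(t).\label{eq:dm}
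\end{align}
The last step is $\log q\le q-1$ with $q=\rho(\sigma^2+\beta v_m(t))$. The middle line also shows that these increments lie in $[0,L]$, where $L=\log(1+\beta\,\snr\,P)$.

For $\lambda\in[0,1]$, let $K$ be Poisson with mean $\lambda M$, put $t=(1-\lambda)\rho$, and set
\[
G(\lambda)=\E F_K(t)=\sum_{m\ge0}p_m(\lambda)F_m\big((1-\lambda)\rho\big),
\]
where $p_m(\lambda)=e^{-\lambda M}(\lambda M)^m/m!$. We have $p_m'=M(p_{m-1}-p_m)$, with $p_{-1}=0$. Moreover, $p_m\le M^m/m!$, $0\le F_m(t)\le NP\rho+mL$, and $F_m$ is $NP$-Lipschitz. Hence $G$ is Lipschitz and can be differentiated term by term almost everywhere. By \eqref{eq:dt} and \eqref{eq:dm},
\begin{align*}
G'(\lambda)&=M\,\E[F_{K+1}(t)-F_K(t)]-\rho N\,\E v_K(t)\\
&\le M\kappa(\rho)+(\beta M-N)\rho\,\E v_K(t)=M\kappa(\rho).
\end{align*}
The unknown MMSE has cancelled because $N=\beta M$. Therefore $G(1)\le NC_{\rm SISO}(\rho)+M\kappa(\rho)$.

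At $\lambda=1$, $K$ has mean and variance $M$, so
\[
NC_N=F_M(0)\le G(1)+L\,\E|K-M|\le G(1)+L\sqrt M.
\]
Dividing by $N$ proves the proposition.\hfill\IEEEQED

\section{Proof of Proposition \ref{pr:iid}}\label{ap:iid}
We show that a randomly permuted codeword is close to an IID vector in mean square. The following lemma, a form of the continuity results in \cite{WV,PW}, turns this into a bound on $J$.

\begin{lemma}\label{le:cont}
Let the pair $(\bm u,\bm w)$ be independent of $(\bm A,\bm n)$, and let $0<\theta<1$. Then
\[
J(\bm u)\le J(\bm w)-M\log(1-\theta)+\frac{\E\|\bm u-\bm w\|^2}{\theta\sigma^2}.
\]
This holds for any random $\bm A$ with $\E[\bm A^H\bm A]=\bm I$, including the scalar channel $M=N=1$, $\bm A=1$.
\end{lemma}
\begin{IEEEproof}
Split $\bm n=\bm n_1+\bm n_2$ into independent Gaussian parts with variances $(1-\theta)\sigma^2$ and $\theta\sigma^2$ per entry. Put $\bm y_1=\bm A\bm w+\bm n_1$ and $\bm y_2=\bm A(\bm u-\bm w)+\bm n_2$. Since $\bm A\bm u+\bm n=\bm y_1+\bm y_2$,
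\begin{align*}
J(\bm u)&\le I(\bm u,\bm w;\bm y_1,\bm y_2|\bm A)\\
&\le[h(\bm y_1|\bm A)-h(\bm n_1)]+[h(\bm y_2|\bm A)-h(\bm n_2)].
\end{align*}
As $h(\bm y_1|\bm A)\le h(\bm y_1+\bm n_2|\bm A)=J(\bm w)+h(\bm n)$, the first bracket is at most $J(\bm w)-M\log(1-\theta)$. By \eqref{eq:gauss}, the second is at most $\E\|\bm u-\bm w\|^2/(\theta\sigma^2)$.
\end{IEEEproof}

Take the codeword $\bm c$, the IID vector $\bm x$ and a uniform permutation matrix $\bm\Pi$ independent of each other and of the channel. Let $\bm u=\bm\Pi\bm c$. Its entries are exchangeable, each with the law of $\bar c$. Permuting the columns of $\bm A$ preserves its law, so
\begin{equation}\label{eq:perm}
J(\bm u)\ge h(\bm A\bm\Pi\bm c+\bm n|\bm A,\bm\Pi)-h(\bm n)=J(\bm c).
\end{equation}

\emph{Step 1: Two entries of $\bm u$ are asymptotically independent.}
Let $\bm g=\sqrt{\rho_0}\,\bm u+\bm z$. By \eqref{eq:immse}, the chain rule and exchangeability,
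\begin{align*}
N\log\pi e+N\int_0^{\rho_0}\wC&=h(\bm g|\bm\Pi)\le h(\bm g)\\
&\le h(g_1)+(N-1)h(g_2|g_1)\\
&=Nh(g_1)-(N-1)I(g_1;g_2).
\end{align*}
The scalar case of Lemma~\ref{le:cont} and \eqref{eq:signal} give
\[
h(g_1)-\log\pi e=I(u_1;g_1)\le C_{\rm SISO}(\rho_0)+o(1).
\]
The hypothesis on $\wC$ now forces $I(g_1;g_2)\to0$. By Pinsker's inequality, the characteristic function of $(g_1,g_2)$ differs from the product of its marginal ones by $o(1)$. The Gaussian characteristic function has no zeros, so we can divide it out, and the same holds pointwise for $(u_1,u_2)$. By \eqref{eq:signal} and L\'evy's continuity theorem, the law of $(u_1,u_2)$ converges weakly to $P_X\times P_X$. (A similar deconvolution is applied to good codes in \cite{PV}.)

\emph{Step 2: $\bm u$ is close to an IID vector.}
Fix $0<\varepsilon<1$. Choose a partition of $\mathbb C$ into finitely many cells with $P_X$-null boundaries, and a quantizer $Q$ constant on each cell, such that $\E|X-Q(X)|^2<\varepsilon^2$. A fine grid on a large square, with $Q=0$ outside, will do. Since $Q$ is bounded and almost surely continuous at $X$, \eqref{eq:signal} gives $\E|\bar c-Q(\bar c)|^2<\varepsilon^2$ for large $N$.

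For a cell $B$, let $f_B(\bm c)$ be the fraction of entries of $\bm c$ in $B$. By Step 1, $\E f_B(\bm c)=\Pr(u_1\in B)\to P_X(B)$ and
\[
\E f_B(\bm c)^2=\Pr(u_1\in B,\,u_2\in B)+O(1/N)\to P_X(B)^2.
\]
Thus $f_B(\bm c)\to P_X(B)$ in mean square, and likewise $f_B(\bm x)\to P_X(B)$.

Reorder $\bm x$ into $\bm x'$, by a rule depending only on $(\bm c,\bm x)$, so that $x_i'$ and $c_i$ share a cell for as many $i$ as possible. The fraction of remaining indices is $\frac12\sum_B|f_B(\bm c)-f_B(\bm x)|$, whose mean tends to zero. Applying $Q$ entrywise, we get $\E\|Q(\bm c)-Q(\bm x')\|^2=o(N)$. The triangle inequality then gives
\[
\big(\tfrac1N\E\|\bm c-\bm x'\|^2\big)^{1/2}\le2\varepsilon+o(1).
\]
Let $\bm w=\bm\Pi\bm x'$. Given $(\bm c,\bm x)$, the permutation taking $\bm x$ to $\bm w$ is uniform. Hence $\bm w$ is IID with law $P_X$, and $J(\bm w)=NC_N$. Also $\|\bm u-\bm w\|=\|\bm c-\bm x'\|$.

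\emph{Step 3: Comparison.}
By \eqref{eq:perm} and Lemma~\ref{le:cont} with $\theta=\varepsilon$,
\[
\frac{J(\bm c)}N\le C_N-\frac{\log(1-\varepsilon)}\beta+4\,\snr\,\varepsilon+o(1).
\]
Letting $N\to\infty$ and then $\varepsilon\to0$ proves the proposition.\hfill\IEEEQED

\end{document}
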